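# Plug & Play Langevin sampling: a short proof of the convergence and bias bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra showed that the Plug & Play Unadjusted Langevin Algorithm (PnP-ULA) is geometrically ergodic uniformly in the step-size, and bounded its bias in a weighted total variation norm. Their proof combines contraction theorems for a Markov chain and for a diffusion with Lyapunov estimates and Girsanov's theorem. We derive the same result from two elementary computations on a single step of the algorithm: a reflection of the Gaussian kernel and an integration by parts. No diffusion process is introduced and no ergodic theorem is quoted. The argument also needs fewer hypotheses, since the exact MMSE denoiser is not required to be Lipschitz.

## 1 Introduction

### 1.1 Sampling with Plug & Play priors

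In Bayesian imaging, an unknown $x\in\mathbb R^d$ is inferred from an observation $y$ through a likelihood and a prior. The likelihood is usually explicit, whereas the prior may be accessible only through a trained denoiser. PnP-ULA, introduced in [11], uses this denoiser in place of the prior score in a Langevin recursion. Its drift need not be a gradient, and its target need not be log-concave.

The main theorem of [11] has three parts, Propositions 5–7 in Section 3.2 of the arXiv version. They give geometric ergodicity, a bound on the distance from the invariant law to the smoothed posterior, and a bound on the bias of Monte Carlo averages. This paper gives a new proof of all three.

### 1.2 Existing proofs and related techniques

The proof in [11] imports two contraction results from De Bortoli and Durmus [2], one for the chain and one for a Langevin diffusion. It establishes polynomial and exponential drift conditions for both processes, and compares them through Girsanov's theorem and a weighted Pinsker inequality. Controlling the diffusion requires the unknown exact score to be Lipschitz. Renaud et al. [18, 17] later obtained stability bounds with respect to the drift. The proof in [17] again combines geometric ergodicity with Girsanov's theorem, and assumes that both drifts are Lipschitz.

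Our treatment of ergodicity builds on reflection coupling [12] and on the concave distances of Eberle [6], which were adapted to Euler schemes in [8]. Error-function bounds for chains with Gaussian noise appear in [5, 2], and a one-dimensional comparison chain is studied in [4]. We work on the dual side and propagate a modulus of continuity, as Andrews and Clutterbuck [1] do for parabolic equations. The idea of multiplying a distance by a Lyapunov weight comes from [9]. The closest precedents for our weighted estimate are the continuous-time results of Eberle, Guillin and Zimmer [7, Theorem 2.2 and Corollary 2.4] and of Porretta [16].

For the bias, we sum local errors against derivative bounds, which is the classical weak error method [19, 13, 10, 14]. We start the chain at its target, as in [3, 15], and interpolate one step with a frozen drift, as in [20]. The penalised posterior that serves as an intermediate target is taken from [11].

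### 1.3 Contributions summary

The simplification rests on two observations.

1. Under Gaussian reflection, a quadratic weight splits into independent parts, and the profile "error function plus linear function" evolves explicitly. A single inequality then gives Wasserstein contraction, weighted ergodicity and a gradient bound.
2. One integration by parts measures how far a step of the algorithm moves the target. The gradient bound makes these displacements summable, which constructs the invariant law and bounds its bias at the same time.

Section 2 describes the model and the algorithm. Section 3 states the results and compares them with [11], and Section 4 concludes. The proofs are in the appendices.

## 2 Bayesian model and Plug & Play algorithm

### 2.1 The smoothed posterior

Fix $y$, a prior probability density $p^\star$ on $\mathbb R^d$, and $\varepsilon>0$. Let $\varphi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon\,\mathrm{Id})$. The smoothed prior, the smoothed posterior and the MMSE denoiser are

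$$
p_\varepsilon=p^\star*\varphi_\varepsilon,\qquad 
\pi_\varepsilon(\mathrm dx)\propto p(y|x)p_\varepsilon(x)\,\mathrm dx,\qquad 
D^\star_\varepsilon(x)=\frac{\int z\,\varphi_\varepsilon(x-z)p^\star(z)\,\mathrm dz}{p_\varepsilon(x)} .
$$

The function $p_\varepsilon$ is positive and smooth, and both $p_\varepsilon$ and $\nabla p_\varepsilon$ are bounded. Differentiating under the integral gives Tweedie's identity

$$
\varepsilon\nabla\log p_\varepsilon=D^\star_\varepsilon-\mathrm{Id}. \tag{1}
$$

**H1.** The function $p(y|\cdot)$ is positive, bounded and $\mathrm C^1$, and $\nabla\log p(y|\cdot)$ is $\mathtt L_y$-Lipschitz.

### 2.2 The algorithm

The available denoiser $D_\varepsilon:\mathbb R^d\to\mathbb R^d$ satisfies the following condition for some $R>0$.

**H2($R$).** The map $D_\varepsilon-\mathrm{Id}$ is $\mathtt L$-Lipschitz, and $\|D_\varepsilon(x)-D^\star_\varepsilon(x)\|\le\mathtt M_R$ whenever $\|x\|\le R$.

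Throughout, $\mathsf C$ is a compact convex set containing $0$, and $\Pi_{\mathsf C}$ is the projection onto it. Given independent standard Gaussian vectors $Z_k$, PnP-ULA is the chain

$$
X_{k+1}=X_k+\delta b(X_k)+\sqrt{2\delta}\,Z_{k+1},\qquad 
b=\nabla\log p(y|\cdot)+\frac{D_\varepsilon-\mathrm{Id}}{\varepsilon}+\frac{\Pi_{\mathsf C}-\mathrm{Id}}{\lambda}.
$$

We denote its kernel by $\mathrm P$. We fix $\lambda>0$ and let $\delta$ vary, subject to

$$
2\lambda(\mathtt L_y+\mathtt L/\varepsilon)\le1,\qquad 0<\delta\le\bar\delta:=\lambda/3. \tag{2}
$$

## 3 Theoretical analysis

### 3.1 Notation

Let $V(x)=1+\|x\|^2$. For a scalar, vector or matrix valued function, set $\|f\|_V=\sup\|f\|/V$. For the gradient of a locally Lipschitz function, the supremum is an essential supremum. For a finite signed measure, set $\|\mu\|_V=\sup_{|h|\le V}|\mu(h)|$. Bounded continuous $h$ suffice in this supremum, and the measures of finite norm form a Banach space. We use the Wasserstein distance in its Kantorovich–Rubinstein form, $\mathbf W_1(\mu,\mu')=\sup\{\mu(f)-\mu'(f): f\text{ is }1\text{-Lipschitz}\}$.

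Define

$$
\kappa=\frac1{2\lambda},\qquad \ell=\operatorname{diam}\mathsf C,\qquad A=1+2e^{8\kappa\ell^2},\qquad c=\frac{\kappa}{4A}.
$$

The constants $A_1,B_1,B_2$ and the generic constant $K$ may depend on $d$, $p^\star$, $p(y|\cdot)$, $\varepsilon$, $\lambda$, $\mathsf C$, $\mathtt L$ and an upper bound for $\|D_\varepsilon(0)\|$. They do not depend on $\delta$, $R$, $\mathtt M_R$, the number of iterations, the starting point or the test function.

### 3.2 Convergence of PnP-ULA

The first result describes how the chain forgets its initial state.

**Proposition 1.** *Assume H1, H2($R$) and (2). There is a constant $A_1$ such that, for all $x,x'\in\mathbb R^d$ and $k\ge0$,*

$$
\mathbf W_1\big(\mathrm P^k(x,\cdot),\mathrm P^k(x',\cdot)\big)\le Ae^{-2ck\delta}\|x-x'\|, \tag{3}
$$

$$
\|\mathrm P^k(x,\cdot)-\mathrm P^k(x',\cdot)\|_V\le A_1e^{-ck\delta}\{V^2(x)+V^2(x')\}. \tag{4}
$$

*Moreover, if $k\ge1$ and $h$ is measurable with $|h|\le V$, then $\mathrm P^kh$ is locally Lipschitz and*

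$$
\|\nabla\mathrm P^kh\|_V\le A_1\{1+(k\delta)^{-1/2}\}e^{-ck\delta}. \tag{5}
$$

*Proof.* See Appendix C.1. ∎

The second result locates the invariant law.

**Proposition 2.** *Assume H1, H2($R$), (2) and $\int\|x\|^4p_\varepsilon(x)\,\mathrm dx<\infty$. Then $\mathrm P$ has a unique invariant probability measure $\pi_{\varepsilon,\delta}$. There are a constant $B_0$, depending only on $\pi_\varepsilon$ and $\lambda$, and a constant $B_1$ such that, if $\overline{\mathrm B}(0,R_{\mathsf C})\subset\mathsf C$,*

$$
\|\pi_{\varepsilon,\delta}-\pi_\varepsilon\|_V\le\frac{B_0}{1+R_{\mathsf C}^2}+B_1\big(\delta^{1/2}+\mathtt M_R+e^{-R}\big).
$$

*Proof.* See Appendix C.2. ∎

The third result bounds the bias of the Monte Carlo estimator.

**Proposition 3.** *In the setting of Proposition 2, there is a constant $B_2$ such that, for $X_0=x$, every $n\ge1$ and every measurable $h$ with $|h|\le V$,*

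$$
\Big|\frac1n\sum_{k=1}^n\mathbb E[h(X_k)]-\pi_\varepsilon(h)\Big|
\le\frac{B_0}{1+R_{\mathsf C}^2}+B_2\Big(\delta^{1/2}+\mathtt M_R+e^{-R}+\frac{1+\|x\|^4}{n\delta}\Big).
$$

*Proof.* See Appendix C.2. ∎

**Comparison with [11].** These statements contain Propositions 5–7 of [11]. Each condition on $\lambda$ imposed there implies the one in (2). The step-size limit used there, $\frac13(\mathtt L_y+\mathtt L/\varepsilon+1/\lambda)^{-1}$, is smaller than $\lambda/3$. The truncation term there is $R_{\mathsf C}^{-1}$, which exceeds $(1+R_{\mathsf C}^2)^{-1}$. Assumptions H3 and H4 of [11] are not used. The latter is equivalent to Lipschitz continuity of $D^\star_\varepsilon$, and dropping it removes an unknown constant from the condition on $\lambda$.

**Dependence on the dimension.** The constants $c$ and $A$ depend only on $\lambda$ and $\ell$. For fixed $\lambda$ and $\ell$, the proof gives $A_1=O(d+\|b(0)\|^2)$. A comment after Proposition 5 of [11] describes the prefactor as dimension-free, but for (4) linear growth in $d$ is unavoidable.

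To see this, take $p(y|x)\propto e^{-\|x\|^2/2}$, $D_\varepsilon=\mathrm{Id}$, $\mathsf C=\{0\}$, $\lambda=1/2$ and $\delta=1/9$. For $h(z)=\operatorname{sign}(z_1)\sum_{i\ge2}z_i^2$ and $x=(1,0,\dots,0)$, the difference $\mathrm Ph(x)-\mathrm Ph(-x)$ is a fixed positive multiple of $d-1$, while $V(\pm x)=2$.

## 4 Conclusion

The ergodicity and bias guarantees for PnP-ULA follow from two one-step estimates. Lipschitz continuity is needed only for the drift that is actually implemented, and the exact score enters only through an integral of the denoising error. We have not optimised the constants. The separate results of [11] on the projected algorithm and on the limit $\varepsilon\to0$ are not considered here.

## A Organization of the appendices

Appendix B proves the two one-step estimates. Appendix C deduces Propositions 1–3, and Appendix D covers two variants from the supplement of [11]. We assume H1, H2($R$) and (2) in Appendices B and C.

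Besides the facts recalled in Section 3.1, we use two textbook results. First, a locally Lipschitz map is differentiable almost everywhere, and this derivative is its weak derivative. Second, $\Pi_{\mathsf C}$ is $1$-Lipschitz and $\nabla\operatorname{dist}(\cdot,\mathsf C)^2=2(\mathrm{Id}-\Pi_{\mathsf C})$.

## B Technical results

Let $Z$ and $\xi$ be standard Gaussian variables in $\mathbb R^d$ and $\mathbb R$. Set

$$
G_tf(x)=\mathbb E f(x+\sqrt{2t}\,Z),\qquad T_t=\mathrm{Id}+tb,\qquad T=T_\delta,\qquad \gamma=\kappa\delta\le1/6,
$$

so that $\mathrm Pf=(G_\delta f)\circ T$. By (2), the sum $F$ of the first two terms of $b$ is $\kappa$-Lipschitz. Since $T=(1-2\gamma)\mathrm{Id}+\delta F+2\gamma\Pi_{\mathsf C}$, we have, with $r=\|x-x'\|$,

$$
\|Tx-Tx'\|\le(1-\gamma)r+2\gamma\min(r,\ell)\le(1+\gamma)r. \tag{6}
$$

Taking $x'=0$ gives $\|Tx\|\le(1-\gamma)\|x\|+\gamma S$, where $S=2\ell+\|b(0)\|/\kappa$. This holds for every admissible step-size, so convexity of the square yields

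$$
\|T_tx\|^2\le\|x\|^2+\kappa S^2t,\qquad 0\le t\le\bar\delta. \tag{7}
$$

### B.1 A reflection inequality

For $v\ge0$, let $\psi_v(r)=\mathbb E\operatorname{sign}(r+\sqrt v\,\xi)$. Then $\psi_0=\operatorname{sign}$ and $\mathbb E\psi_v(r+\tau\xi)=\psi_{v+\tau^2}(r)$. For $v>0$,

$$
\psi_v(r)=\psi_1(r/\sqrt v),\qquad \psi_v'(r)=\sqrt{2/(\pi v)}\;e^{-r^2/(2v)}.
$$

In particular, $\psi_v$ is odd and increasing, and it is concave on $[0,\infty)$.

For $\theta\ge0$, let $Q(x,x')=1+\theta(\|x\|^2+\|x'\|^2)$. We say that a measurable function $f$ *has modulus* $\omega$ if

$$
|f(x)-f(x')|\le\omega(\|x-x'\|)\,Q(x,x')\qquad\text{for all }x,x'.
$$

**Lemma 4.** *Suppose that $f$ has modulus $\omega(r)=\psi_v(r)+sr$, where $v,s\ge0$. Let $u(r)=\psi_{v+8\delta}(r)+sr$ and $\beta=4(d+2)+2\kappa S^2$. Then*

$$
|\mathrm Pf(x)-\mathrm Pf(x')|\le e^{\beta\theta\delta}\,u(\|Tx-Tx'\|)\,Q(x,x').
$$

*Proof.* The function $f$ grows at most polynomially, so all expectations below exist. We first treat $G_\delta$. Fix $x\ne x'$ and put

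$$
r=\|x-x'\|,\quad \mathbf e=\frac{x-x'}r,\quad \bar x=\frac{x+x'}2,\quad \sigma(z)=2\langle z-\bar x,\mathbf e\rangle,\quad z^*=z-\sigma(z)\mathbf e .
$$

The map $z\mapsto z^*$ is the reflection that exchanges $x$ and $x'$. The function

$$
\chi(z)=\omega(\sigma(z))\,Q(z,z^*)-f(z)+f(z^*)
$$

satisfies $\chi(z^*)=-\chi(z)$. On the half-space $\{\sigma>0\}$ we have $\chi\ge0$ and $\|z-x\|\le\|z-x'\|$. Hence, for $X=x+\sqrt{2\delta}\,Z$,

$$
\mathbb E\chi(X)=\int_{\{\sigma>0\}}\chi(z)\{\varphi_{2\delta}(z-x)-\varphi_{2\delta}(z-x')\}\,\mathrm dz\ge0 .
$$

Let $Y=\sigma(X)$ and $M=(X+X^*)/2$. Since $X^*\sim\mathcal N(x',2\delta\,\mathrm{Id})$, this inequality reads

$$
G_\delta f(x)-G_\delta f(x')\le\mathbb E\big[\omega(Y)\{1+2\theta\|M\|^2+\theta Y^2/2\}\big]. \tag{8}
$$

Write $Z=\xi\mathbf e+Z^\perp$ with $Z^\perp\perp\mathbf e$, and let $\tau^2=8\delta$. Then $Y=r+\tau\xi$ and $M=\bar x+\sqrt{2\delta}\,Z^\perp$ are independent, and

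$$
\mathbb E\,\omega(Y)=u(r),\qquad \mathbb E\|M\|^2=\|\bar x\|^2+2\delta(d-1).
$$

Differentiating the Gaussian density in $r$ gives $\mathbb E[\omega(Y)\xi]=\tau u'(r)$ and $\mathbb E[\omega(Y)(\xi^2-1)]=\tau^2u''(r)$. By concavity, $u''(r)\le0$ and $ru'(r)\le u(r)$. Therefore

$$
\mathbb E[\omega(Y)Y^2]=(r^2+\tau^2)u(r)+2\tau^2ru'(r)+\tau^4u''(r)\le(r^2+24\delta)u(r).
$$

Insert these relations in (8) and use $2\|\bar x\|^2+r^2/2=\|x\|^2+\|x'\|^2$. As the same argument applies to $-f$,

$$
|G_\delta f(x)-G_\delta f(x')|\le u(\|x-x'\|)\{Q(x,x')+4(d+2)\theta\delta\}.
$$

This also holds when $x=x'$. Apply it at the points $Tx$ and $Tx'$. By (7), the expression in braces is then at most $Q(x,x')+\beta\theta\delta\le e^{\beta\theta\delta}Q(x,x')$. ∎

### B.2 One step from the penalised posterior

Let $w=\exp\{-\kappa\operatorname{dist}(\cdot,\mathsf C)^2\}$ and $\nu=w\pi_\varepsilon/\pi_\varepsilon(w)$. The density $q$ of $\nu$ is positive and $\mathrm C^1$, and (1) gives

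$$
b-\nabla\log q=(D_\varepsilon-D^\star_\varepsilon)/\varepsilon .
$$

By (1) again, $(D_\varepsilon-D_\varepsilon^\star)p_\varepsilon=(D_\varepsilon-\mathrm{Id})p_\varepsilon-\varepsilon\nabla p_\varepsilon$. Since $p(y|\cdot)$, $p_\varepsilon$ and $\nabla p_\varepsilon$ are bounded,

$$
q(x)+\|b(x)-\nabla\log q(x)\|\,q(x)\le K(1+\|x\|)\,w(x). \tag{9}
$$

The function $w$ has Gaussian tails. Thus $\nu$ has moments of all orders and $\nabla q$ is integrable. Using H2($R$) on $\{\|x\|\le R\}$, and (9) together with $1\le e^{\|x\|-R}$ on the complement, we obtain

$$
\eta:=\int\|b-\nabla\log q\|\,V\,\mathrm d\nu\le K(\mathtt M_R+e^{-R}). \tag{10}
$$

We also need two bounds on the heat kernel. From $V(x+z)\le2V(x)V(z)$ and $\nabla G_tf(x)=(2t)^{-1/2}\,\mathbb E[Zf(x+\sqrt{2t}\,Z)]$, we get

$$
\|G_tf\|_V\le K\|f\|_V,\qquad\|\nabla G_tf\|_V\le Kt^{-1/2}\|f\|_V,\qquad 0<t\le\bar\delta. \tag{11}
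$$

**Lemma 5.** *For every bounded continuous $f$,*

$$
|\nu(\mathrm Pf)-\nu(f)|\le K(\eta+\delta^{1/2})\int_0^\delta\|\nabla G_{t/2}f\|_V\,\mathrm dt .
$$

*Proof.* Let $g_t=G_tf$ and $\phi(t)=\nu(g_t\circ T_t)$. By dominated convergence, $\phi$ is continuous on $[0,\delta]$, with $\phi(0)=\nu(f)$ and $\phi(\delta)=\nu(\mathrm Pf)$.

The derivatives of $g_t$ are bounded, locally uniformly in $t>0$, and $\partial_tg_t=\Delta g_t$. Setting $U=(\nabla g_t)\circ T_t$, we therefore have, for $t>0$,

$$
\phi'(t)=\int\{(\Delta g_t)\circ T_t+\langle b,U\rangle\}\,\mathrm d\nu .
$$

The field $U$ is bounded and Lipschitz. If $J$ denotes the Jacobian matrix of $b$, then almost everywhere

$$
\operatorname{div}U=(\Delta g_t)\circ T_t+t\operatorname{tr}\big[(\nabla^2g_t\circ T_t)\,J\big].
$$

As $q$ and $\nabla q$ are integrable, $\int q\operatorname{div}U\,\mathrm dx=-\int\langle\nabla q,U\rangle\,\mathrm dx$. Consequently

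$$
\phi'(t)=\int\Big\{\langle b-\nabla\log q,U\rangle-t\operatorname{tr}\big[(\nabla^2g_t\circ T_t)\,J\big]\Big\}\,\mathrm d\nu .
$$

Now $\|J\|\le K$ because $b$ is Lipschitz, and $V\circ T_t\le KV$ by (7). Applying (11) to $\nabla g_t=G_{t/2}\nabla g_{t/2}$ gives

$$
|\phi'(t)|\le K\big(\eta\|\nabla g_t\|_V+t\|\nabla^2g_t\|_V\big)\le K(\eta+t^{1/2})\|\nabla g_{t/2}\|_V .
$$

Integrating over $(0,\delta]$ proves the lemma. ∎

## C Proofs of Section 3.2

### C.1 Proof of Proposition 1

Write $r=\|x-x'\|$. We apply Lemma 4 to two kinds of moduli.

**(a) Smoothing.** Let $v_k=\min(k\delta,1/\kappa)$. Since $\gamma v_{k+1}\le\delta$,

$$
(1+\gamma)^2v_{k+1}\le v_{k+1}+3\gamma v_{k+1}\le v_k+8\delta .
$$

With (6), this gives $\psi_{v_k+8\delta}(\|Tx-Tx'\|)\le\psi_{v_{k+1}}(r)$. By Lemma 4,

$$
f\text{ has modulus }\psi_{v_k}\quad\Longrightarrow\quad\mathrm Pf\text{ has modulus }e^{\beta\theta\delta}\psi_{v_{k+1}}. \tag{12}
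$$

**(b) Contraction.** Let $\psi=\psi_{1/\kappa}$, $a=\psi'(4\ell)/2$ and $\omega_*(r)=\psi(r)+ar$. Since $1+\psi'(0)/a=A$, we have $ar\le\omega_*(r)\le Aar$.

For $\gamma\le1/6$,

$$
\Big(\frac{1+\gamma}{1-\gamma}\Big)^2=1+\frac{4\gamma}{(1-\gamma)^2}\le1+8\gamma .
$$

Scaling and concavity then give

$$
\psi_{1/\kappa+8\delta}\big((1+\gamma)r\big)\le\psi\big((1-\gamma)r\big)\le\psi(r)-\gamma r\psi'(r).
$$

By (6), the function $u$ that Lemma 4 associates with $\omega_*$ thus satisfies

$$
u(\|Tx-Tx'\|)\le\omega_*(r)-\gamma\{r\psi'(r)+ar-2a\min(r,\ell)\}.
$$

If $r\le4\ell$, then $\psi'(r)\ge2a$. If $r>4\ell$, then $2a\ell\le ar/2$. In both cases the expression in braces is at least $ar/2\ge\omega_*(r)/(2A)$. As $\gamma/(2A)=2c\delta$, Lemma 4 gives

$$
f\text{ has modulus }\omega_*\quad\Longrightarrow\quad\mathrm Pf\text{ has modulus }e^{(\beta\theta-2c)\delta}\omega_*. \tag{13}
$$

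**(c) Proof of (3).** Take $\theta=0$. If $f$ is $1$-Lipschitz, then $af$ has modulus $\omega_*$. Iterating (13) gives

$$
|\mathrm P^kf(x)-\mathrm P^kf(x')|\le e^{-2ck\delta}\omega_*(r)/a\le Ae^{-2ck\delta}r .
$$

**(d) Proof of (4) and (5).** Take $\theta=\min(1/2,c/\beta)$ and $k_0=\lceil1/\gamma\rceil$. If $|h|\le V$, then $\theta h$ has modulus $\psi_0$. By (12), $\theta\,\mathrm P^kh$ has modulus $e^{ck\delta}\psi_{v_k}$ for $k\le k_0$. Since $\psi_{v_{k_0}}=\psi\le\omega_*$, (13) shows that it has modulus $e^{c(2k_0-k)\delta}\omega_*$ for $k\ge k_0$.

We have $2ck_0\delta\le(1+\gamma)/(2A)<\log2$ and $Q(x,x')\le V(x)+V(x')$. Hence, for every $k\ge0$,

$$
|\mathrm P^kh(x)-\mathrm P^kh(x')|\le\frac2\theta\,e^{-ck\delta}\{\psi_{v_k}(r)+ar\}\{V(x)+V(x')\}.
$$

Set $A_1=4(1+a+\sqrt\kappa)/\theta$. The bounds $\psi_{v_k}\le1$ and $r\le V(x)+V(x')$ give (4). For $k\ge1$, the bound $\psi_{v_k}(r)\le\{\sqrt\kappa+(k\delta)^{-1/2}\}r$ shows that $\mathrm P^kh$ is locally Lipschitz, and letting $x'\to x$ gives (5). ∎

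### C.2 Proof of Propositions 2 and 3

**(a) The invariant law.** Let $h$ be bounded and continuous with $|h|\le V$. Then $f=\mathrm P^kh$ is also bounded and continuous, so Lemma 5 applies to it.

For $k=0$, (11) gives $\|\nabla G_{t/2}f\|_V\le Kt^{-1/2}$. For $k\ge1$, we have $\nabla G_{t/2}f=G_{t/2}\nabla f$, which is controlled by (11) and (5). Take the supremum over $h$ for each $k$, and then sum:

$$
\begin{aligned}
\sum_{k\ge0}\|\nu\mathrm P^{k+1}-\nu\mathrm P^k\|_V
&\le K(\eta+\delta^{1/2})\Big[\delta^{1/2}+\delta\sum_{k\ge1}\{1+(k\delta)^{-1/2}\}e^{-ck\delta}\Big]\\
&\le K(\delta^{1/2}+\mathtt M_R+e^{-R}).
\end{aligned} \tag{14}
$$

The second inequality uses (10) and the fact that the bracket is at most $\bar\delta^{1/2}+\int_0^\infty(1+t^{-1/2})e^{-ct}\,\mathrm dt$.

Thus $\nu\mathrm P^k$ converges in $V$-norm to a probability measure $\pi_{\varepsilon,\delta}$. The right-hand side of (14) bounds both $\|\pi_{\varepsilon,\delta}-\nu\|_V$ and $\sup_k\|\nu\mathrm P^k-\nu\|_V$. The limit is invariant because $\mathrm P$ does not increase total variation.

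If $\mu$ and $\mu'$ are invariant probability measures and $h$ is bounded, then

$$
\mu(h)-\mu'(h)=\iint\{\mathrm P^kh(x)-\mathrm P^kh(x')\}\,\mu(\mathrm dx)\,\mu'(\mathrm dx').
$$

This tends to $0$ by (4) and dominated convergence, which proves uniqueness.

**(b) The penalty.** Let $z=\pi_\varepsilon(w)$. Since $0\in\mathsf C$, we have $z\ge z_0:=\int e^{-\kappa\|x\|^2}\pi_\varepsilon(\mathrm dx)>0$. Since $w=1$ on $\overline{\mathrm B}(0,R_{\mathsf C})$, we have $0\le1-w\le V/(1+R_{\mathsf C}^2)$. Using $|w-z|\le(1-w)+(1-z)$,

$$
\|\nu-\pi_\varepsilon\|_V=\frac{\pi_\varepsilon(V|w-z|)}z
\le\frac{\pi_\varepsilon(V^2)+\pi_\varepsilon(V)^2}{z_0(1+R_{\mathsf C}^2)}
\le\frac{B_0}{1+R_{\mathsf C}^2}, \tag{15}
$$

where $B_0=2\pi_\varepsilon(V^2)/z_0$. This constant is finite by H1 and the fourth moment assumption. Together with (a), this proves Proposition 2.

**(c) Averages.** For measurable $h$ with $|h|\le V$,

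$$
|\mathrm P^kh(x)-\pi_\varepsilon(h)|\le\|\mathrm P^k(x,\cdot)-\nu\mathrm P^k\|_V+\|\nu\mathrm P^k-\nu\|_V+\|\nu-\pi_\varepsilon\|_V .
$$

By (4), the first term is at most $A_1e^{-ck\delta}\{V^2(x)+\nu(V^2)\}$. The other two are bounded by (14) and (15). Averaging over $1\le k\le n$ and using $\sum_{k\ge1}e^{-ck\delta}\le(c\delta)^{-1}$ proves Proposition 3. ∎

## D Two variants

**Tempered priors.** Let $\alpha>0$. Multiply the denoising term of $b$ by $\alpha$, and replace $p_\varepsilon$ by $p_\varepsilon^\alpha$ in the definition of $\pi_\varepsilon$. Replace $\mathtt L$ by $\alpha\mathtt L$ in (2), and assume $\int(1+\|x\|^4)p_\varepsilon^\alpha(x)\,\mathrm dx<\infty$.

The only step that needs checking is (9), which requires $\nabla(p_\varepsilon^\alpha)$ to be bounded. This is clear for $\alpha\ge1$. For $\alpha<1$, it follows from Hölder's inequality:

$$
\varepsilon\|\nabla p_\varepsilon(x)\|\le p_\varepsilon(x)^{1-\alpha}\Big(\int\|x-z\|^{1/\alpha}\varphi_\varepsilon(x-z)p^\star(z)\,\mathrm dz\Big)^{\alpha}\le Kp_\varepsilon(x)^{1-\alpha}.
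$$

Propositions 1–3 therefore remain valid, with constants that also depend on $\alpha$.

**Strongly log-concave likelihoods.** Suppose that $\log p(y|\cdot)$ is $\mathtt m$-strongly concave, with $\mathtt m>0$ and $\mathtt m\ge2\alpha\mathtt L/\varepsilon$. Take $\mathsf C=\mathbb R^d$, and replace (2) by $\delta\le\bar\delta:=\mathtt m/(2\mathtt L_b^2)$, where $\mathtt L_b=\mathtt L_y+\alpha\mathtt L/\varepsilon\ge\mathtt m$. Then

$$
\|Tx-Tx'\|^2\le(1-\mathtt m\delta+\mathtt L_b^2\delta^2)\|x-x'\|^2\le(1-\mathtt m\delta/2)\|x-x'\|^2 .
$$

Hence (6) holds with $\kappa=\mathtt m/4$, $\ell=0$ and $\gamma\le1/8$. Here $\nu=\pi_\varepsilon$, and (9) holds with $w$ replaced by $p(y|\cdot)$, which has Gaussian tails. The same proofs give Propositions 1–3 with these values of $\kappa$ and $\ell$, and with $B_0=0$.
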